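# Oryx: Replacing the Dimension by the Noise Rank in Mixed Zeroth- and First-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Addax (Li et al., 2024) updates a model in place using $K^1$ per-example gradients and $K^0$ two-point loss queries per iteration. For smooth nonconvex losses in dimension $d$, its main theorem bounds the expected squared gradient norm by $O([T(K^1+K^0/d)]^{-1/2})$. Thus $d$ loss queries are worth one gradient. We propose *Oryx*, which uses loss queries to choose and weight the examples that are backpropagated. Under the same assumptions, and still in place, Oryx replaces $d$ by any rank $r$. The price in the leading term is the gradient variance outside the top $r$ principal directions, which are unknown and may move. A variance-reduced version with additional memory converges at rate $T^{-2/3}$. For noise of rank $r$, it finds an $\varepsilon$-stationary point with $O(\sqrt r\,\varepsilon^{-2})$ gradients and $O(r\varepsilon^{-3})$ loss queries in every dimension. We prove matching lower bounds for all randomized algorithms. Once $r$ exceeds a logarithmic threshold, they determine all achievable dimension-free pairs of budgets up to absolute constants. In particular, gradients alone still require $\Omega(\varepsilon^{-3})$ queries on this class.

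## 1 Introduction

Backpropagation stores activations, so the gradient batch that fits on a device is often much smaller than the batch that fits in a forward pass. Addax [1] exploits this by adding a zeroth-order gradient estimate to an in-place SGD step. Its guarantee, however, is within a factor $\sqrt2$ of the better of the SGD and zeroth-order SGD rates. The forward passes matter only when they outnumber the backward passes by a factor of order $d$.

Variance reduction [2, 3] lowers the gradient complexity from $\varepsilon^{-4}$ to $\varepsilon^{-3}$, and first-order methods cannot do better in the worst case [4, 5]. Purely zeroth-order methods must pay for the dimension [6, 7]. This leaves the following question.

> **Question:** Can a number of forward passes that does not depend on the model size reduce the number of backward passes, and by how much?

The answer is determined by the spectrum of the gradient noise. Our contributions are as follows.

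1. **Algorithm design.** Oryx sketches the gradients of a large pool of examples by forward passes. It then thins the pool to a small weighted batch with the same sketch. The resulting gradient estimate is exactly unbiased.
2. **Theoretical analysis.** We replace the dimension in the main theorem of [1] by a noise rank while keeping in-place updates. With variance reduction, we match the $\varepsilon^{-3}$ gradient complexity on every problem and improve it polynomially when the spectrum decays polynomially.
3. **Optimality.** We prove joint lower bounds on the two query counts that match without logarithmic loss.

The table shows the case of noise rank $1\le r\le\varepsilon^{-2}$, with the other problem constants fixed.

| Method | In place | Gradient queries | Loss queries |
|---|---|---|---|
| Addax [1] | yes | $\varepsilon^{-4}$ | no gain below order $d\varepsilon^{-4}$ |
| SPIDER, PAGE [2, 3] | no | $\varepsilon^{-3}$ | none |
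| **Oryx** | yes | $r\varepsilon^{-2}$ | $r\varepsilon^{-4}$ |
| **Oryx-VR** | no | $\sqrt r\,\varepsilon^{-2}$ | $r\varepsilon^{-3}$ |

Selecting examples with zeroth-order information was proposed in CoLM [8]. Appendix A discusses this and other earlier work, including the origins of our tools.

## 2 Notations and Preliminaries

### 2.1 Notations

The objective is $\mathcal L(\theta)=\mathbb E_{x\sim\mathcal D}\,\ell(\theta;x)$ on $\mathbb R^d$, with initial gap at most $\Delta$. Each $\ell(\cdot;x)$ is $\bar L$-smooth, and $\mathcal L$ is $L$-smooth with $L\le\bar L$. The setting of [1] is $L=\bar L$. The gradient variance is at most $\sigma^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *first-order query* returns one $\nabla\ell(\theta;x)$. A *zeroth-order query* returns two values of one $\ell(\cdot;x)$. Their total numbers are $N^1$ and $N^0$. An example may be queried more than once.

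Let $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$ be the eigenvalues of the covariance of $\nabla\ell(\theta;x)$. A *tail profile* is a sequence $\sigma=\tau_0\ge\tau_1\ge\cdots\ge0$ such that
$$\sum_{i>r}\lambda_i(\theta)\le\tau_r^2\qquad\text{for all }\theta\text{ and }r .$$
Every problem has the trivial profile $\tau_r=\sigma$ for $r<d$ and $\tau_r=0$ for $r\ge d$. A dataset of $N$ examples allows $\tau_N=0$, whatever the dimension. No condition is placed on the eigenvectors.

### 2.2 The Addax Guarantee

Addax moves along $\alpha g^0z+(1-\alpha)g^1$. Here $g^1$ averages $K^1$ gradients, and $g^0$ averages $K^0$ difference quotients along a Gaussian direction $z$. With the best $\alpha$, Theorem 3.1 of [1] states
$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2=O\left(\sqrt{\frac{L\Delta}{T}\cdot\frac{\sigma^2}{K^1+K^0/d}}\right).\tag{1}$$
We treat (1) as the leading term for large $T$. All comparisons use the same total budgets $N^0=TK^0$ and $N^1=TK^1$.

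### 2.3 Major Observations

**A few directions reveal linear relations among gradients.** Recovering a gradient takes $d$ directional derivatives. But if centered gradients lie near an $r$-dimensional subspace, $2r+1$ random directional derivatives identify which combinations of them nearly cancel.

**Preserving $k$ statistics costs $O(k)$ examples.** A weighted batch can be thinned without bias to $m+O(k)$ examples while $k$ given statistics stay fixed. Every other statistic has variance at most of order $1/m$ times its second moment.

## 3 Oryx

### 3.1 Algorithm Overview

The basic routine estimates $\mathbb E_x\nabla f(0;x)$, where
$$f(u;x)=\ell(\theta+u;x)\quad\text{or}\quad f(u;x)=\ell(\theta+u;x)-\ell(\theta'+u;x).\tag{2}$$
It calls $\mathrm{Round}(w,Y,m)$ from Lemma B.3, which sparsifies the weights $w$ at random while preserving $Yw$.

**Algorithm 1 (Select).** The inputs are $f$, positive integer ranks $r_1,\dots,r_J$, positive integer sizes $m_0\ge\dots\ge m_J$, and a tolerance $\nu>0$.

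1. Draw independent examples $x_1,\dots,x_{m_0}$ and set $w_i=1/m_0$.
2. For $j=1,\dots,J$:
   - Set $k=2r_j+1$. Draw fresh $z_1,\dots,z_k\sim\mathcal N(0,I_d)$ and put $\mu_l=\nu/(\bar L\sqrt k\,\|z_l\|^2)$.
   - For $l\le k$ and each $i$ with $w_i>0$, compute $Y_{li}=[f(\mu_lz_l;x_i)-f(-\mu_lz_l;x_i)]/(2\mu_l)$.
   - Replace $w$ by $\mathrm{Round}(w,Y,m_j)$.
3. Return the examples with positive weight, together with their weights.

The associated estimate is $\hat g=\sum_iw_i\nabla f(0;x_i)$. For $J=0$ it is an ordinary minibatch average.

**Algorithm 2 (Oryx).** Repeat the following a number of times drawn uniformly from $\{0,\dots,T'-1\}$, and output $\theta$.

1. Run Select with $f(u;x)=\ell(\theta+u;x)$.
2. Split the returned examples into at most $s$ batches of size at most $K^1$.
3. For each batch $\mathcal B$ in turn, set $\theta\leftarrow\theta-\eta\sum_{i\in\mathcal B}w_i\nabla\ell(\theta;x_i)$.

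The directions are regenerated from seeds as in MeZO [9], and step 3 is in-place SGD on a weighted loss. So Oryx keeps no second $d$-dimensional vector. With the parameters chosen in Appendix B, it stores $O(sK^0)$ additional scalars and example indices, and solves semidefinite feasibility problems of order $O(r)$.

**Oryx with variance reduction (Oryx-VR).** This version also applies Select to gradient differences, arranged on a binary tree over time. It is specified in Appendix B.4 and stores $O(\log(2+\sigma/\varepsilon))$ vectors.

### 3.2 Theoretical Analysis

We give informal statements here. The formal versions and all proofs are in Appendix B. Define
$$S_r=\sum_{i=1}^r\frac{\tau_{i-1}}{\sqrt i}\le2\sigma\sqrt r,\qquad V_r=\frac{\tau_r^2}{K^1}+\frac{S_r^2}{K^0}.$$

**Theorem 3.1 (Informal).** *For any batch sizes $K^0,K^1$ and any $r\ge0$, Oryx achieves*
$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2=O\big(\sqrt{L\Delta V_r/T}\big),$$
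*up to dimension-free terms of lower order in $T$. Taking the better of the ranks $0$ and $r\ge1$ gives the leading term*
$$O\left(\sqrt{\frac{L\Delta}T\left(\frac{\tau_r^2}{K^1}+\frac{\sigma^2}{K^1+K^0/r}\right)}\right).\tag{3}$$

*Remark 1.* At $r=d$, (3) is (1). For noise of rank $r$, it is (1) with $r$ in place of $d$.

**Theorem 3.2 (Informal).** *Let $L=\bar L$. For any $r\ge1$, Oryx-VR achieves*
$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2=O\left(\left[\frac{L\Delta}T\left(\frac{\tau_r}{K^1}+\frac{\sigma}{K^1+K^0/r}\right)\right]^{2/3}\right),$$
*up to dimension-free terms of order $1/T$.*

To describe the optimal budgets, put
$$n=1+\frac{\sigma^2}{\varepsilon^2},\qquad D=\min\Big\{n,\ 1+r+\frac{\tau_r^2}{\varepsilon^2}\Big\},\qquad \Phi(R)=\frac{\Delta}{\varepsilon^2}\min\{LR,\ \bar L\sqrt R\}.\tag{4}$$

**Theorem 3.3 (Informal).** *Fix $L,\bar L,\Delta,\sigma,r,\tau_r$. Let $\varepsilon$ be small and $r\ge C\log(2+\Phi(n))$. Up to absolute constants, the budgets $(N^0,N^1)$ suffice for $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\varepsilon^2$ in every dimension if and only if*
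$$N^1\gtrsim\Phi(D)\qquad\text{and}\qquad N^1+N^0/r\gtrsim\Phi(n).$$

*Remark 2.* Oryx-VR attains this region for all $\bar L\ge L$. When $\bar L\ge L\sqrt n$, in-place Oryx attains it too, so it is then optimal even among algorithms with unlimited memory.

### 3.3 Further Discussions on the Value of Zeroth-Order Queries

**The two oracles together are stronger than either alone.** Setting $N^0=0$ in Theorem 3.3 shows that low-rank noise does not lower the worst-case cost of first-order methods. The condition on $N^1$ shows that it does not make zeroth-order methods dimension-free. The gain requires both kinds of query.

**Polynomial decay changes the exponents.** Suppose $\tau_r^2=\sigma^2(1+r)^{1-a}$ with $a>1$, and treat $a$, $L=\bar L$, $\Delta$ and $\sigma$ as constants. Taking $r\asymp\varepsilon^{-2/a}$ gives $D\asymp\varepsilon^{-2/a}$.

- Oryx uses $O(\varepsilon^{-2-2/a})$ gradients (Corollary B.7). If $a>2$, then $S_r=O(1)$ and it uses $O(\varepsilon^{-4})$ loss queries. Its total number of passes then has the same order as the SGD bound, but a vanishing fraction of them are backward passes.
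- Oryx-VR uses $O(\varepsilon^{-2-1/a})$ gradients and $O(\varepsilon^{-3-2/a})$ loss queries. The exponent $2+1/a$ is optimal for dimension-free budgets, as shown at the end of Appendix B.5.

## 4 Conclusion and Limitations

When forward passes are used to select examples, their value relative to backward passes is governed by the rank of the gradient noise. This strengthens the Addax theorem and gives tight joint query bounds.

**Limitations.** The results are theoretical, assume exact arithmetic, and use the tail profile for tuning. Oryx probes several directions per step, whereas Addax probes one. For a flat noise spectrum, (3) is no better than (1). Every example must admit a backward pass, as in the main theorem of [1], so we do not cover its length-partitioned variant.

**Future work.** We have not proved the second condition of Theorem 3.3 for sublogarithmic $r$. We also leave open whether in-place updates can match Oryx-VR when $L=\bar L$.

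## A Discussion on Related Works

**Mixed oracles.** Addax [1] and VAMO [10] put zeroth-order estimates into the update direction. VAMO reports the rate $O(1/T+1/b)$ with gradient batch size $b$, which amounts to $O(\varepsilon^{-4})$ gradients. PISO [11] treats a different problem, where part of the gradient is accessible only through function values. To our knowledge, the dependence of the two budgets on the noise spectrum has not been determined before.

**Selecting examples.** The closest algorithmic idea is CoLM [8], which chooses minibatch medoids from zeroth-order estimates of one layer's gradient. Related ways to beat independent sampling include determinantal minibatches [12], recombination with eigenvalue-tail error bounds [13], and low-rank thinning [14]. Lemma B.3 is a form of balanced sampling [15], proved by the sub-isotropic rounding method of Bansal [16]. Lemma B.4 is the Gaussian range-finder calculation of [17]. We include their proofs and claim neither technique as new.

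**Variance reduction.** Oryx-VR takes normalized steps from [2], nested reference points from [18], and the binary-tree schedule from [19]. We use separate geometric allocations for the two kinds of query, which avoids logarithmic losses.

**Lower bounds.** Our hard instance adapts the dense weak hiding chain of [5]. We confine its noise to one stage at a time, following an idea of [4], which here controls both variance and rank. We also use Gaussian tables, so that a loss query reveals only one linear measurement. Gaussian arguments for pure value oracles appear in [6]. These earlier bounds count a single kind of query and do not prescribe a noise spectrum.

## B Theoretical Results and Proofs

### B.1 List of Assumptions

**Assumption B.1.** Each $\nabla\ell(\cdot;x)$ is $\bar L$-Lipschitz, $\nabla\mathcal L$ is $L$-Lipschitz with $0<L\le\bar L$, and $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$ with $\Delta>0$.

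**Assumption B.2.** For all $\theta$, we have $\mathbb E\nabla\ell(\theta;x)=\nabla\mathcal L(\theta)$ and $\mathbb E\|\nabla\ell(\theta;x)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$, with $\sigma>0$.

Both assumptions hold throughout, and $(\tau_r)$ is any tail profile.

### B.2 Useful Lemmas

We write $\operatorname{Diag}X$ for the diagonal part of a matrix $X$.

**Lemma B.3 (Rounding).** *Let $w$ be a probability vector with entries at most $1/m$, and let $Y$ have $k$ rows. There is a random probability vector $w'=\mathrm{Round}(w,Y,m)$, with entries at most $1/m$ and support contained in that of $w$, such that*
$$\mathbb Ew'=w,\qquad Yw'=Yw,\qquad|\operatorname{supp}w'|\le m+2k+2,\qquad \operatorname{Cov}(w')\preceq\tfrac2m\operatorname{diag}(w).$$

*Proof.* Call a coordinate free if its current value lies in $(0,1/m)$. While at least $N=2k+3$ coordinates are free, choose $N$ of them. Let $\mathcal V$ be the space of vectors $u$ on these coordinates with $Yu=0$ and $\sum_iu_i=0$. Then $\dim\mathcal V\ge k+2>N/2$.

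We claim that some $X\succeq0$ with trace one and range in $\mathcal V$ satisfies $X\preceq2\operatorname{Diag}X$. For any $N\times N$ matrix $A\succ0$, the matrix $(\operatorname{Diag}A)^{-1/2}A(\operatorname{Diag}A)^{-1/2}$ has trace $N$. So fewer than $N/2$ of its eigenvalues exceed $2$. Hence $u^\top Au\le2u^\top(\operatorname{Diag}A)u$ on a subspace of dimension greater than $N/2$. This subspace contains a unit vector $u\in\mathcal V$, and $X=uu^\top$ satisfies $\langle A,2\operatorname{Diag}X-X\rangle\ge0$. By continuity and the minimax theorem,
$$\max_X\ \min_{A\succeq0,\ \operatorname{tr}A=1}\langle A,2\operatorname{Diag}X-X\rangle\ge0,$$
which proves the claim.

Write $X=\sum_lu_lu_l^\top$ with at most $N$ nonzero vectors $u_l\in\mathcal V$. Let $\gamma>0$ be the largest number for which all moves $\pm\gamma u_l$ keep the entries in $[0,1/m]$. Make one of these moves uniformly at random. With probability at least $1/(2N)$, a coordinate ceases to be free, and it never moves again. So the process stops almost surely, at a vector $w'$. This vector has at most $m$ entries equal to $1/m$ and at most $2k+2$ free entries.

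The process is a bounded martingale that preserves $Yw$ and the sum of the entries. The conditional covariance of each increment is at most twice its diagonal part. Summing over increments gives $\operatorname{Cov}(w')\preceq2\operatorname{Diag}\operatorname{Cov}(w')$. Finally, $\operatorname{Var}(w_i')\le\mathbb E(w_i')^2\le w_i/m$. ∎

**Lemma B.4 (Sketching).** *Let $r\ge1$, and let $U$ have $r'=\min\{r,d\}$ orthonormal columns in $\mathbb R^d$. Let $Z$ be a standard Gaussian $d\times(2r+1)$ matrix, and put $\Lambda=U(Z^\top U)^+$. For any fixed $\xi$ and any $e=e(Z)$ with $\|e\|\le\nu$,*
$$\mathbb E\|\xi-\Lambda(Z^\top\xi+e)\|^2\le4\|\xi^\perp\|^2+2\nu^2,\qquad\xi^\perp=(I-UU^\top)\xi .$$

*Proof.* The Gaussian matrix $\Omega=Z^\top U$ has full column rank almost surely. It is independent of $Z^\top\xi^\perp\sim\mathcal N(0,\|\xi^\perp\|^2I)$. The mean of the inverse Wishart distribution gives $\mathbb E\|\Omega^+\|_F^2=r'/(2r-r')\le1$. Moreover,
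$$\xi-\Lambda Z^\top\xi=\xi^\perp-U\Omega^+Z^\top\xi^\perp .$$
The two terms on the right are orthogonal, so this vector has second moment at most $2\|\xi^\perp\|^2$. Also $\mathbb E\|\Lambda e\|^2\le\nu^2$. Now use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

**Lemma B.5 (Select).** *Let $f$ be as in (2), and put $g(x)=\nabla f(0;x)$ and $\bar g=\mathbb Eg(x)$. Suppose the eigenvalues of $\operatorname{Cov}g(x)$ after the first $r$ sum to at most $t_r^2$. Let $w^j$ be the weights after stage $j$. Then $\mathbb E[w^j\mid x_1,\dots,x_{m_0}]=w^0$ and $|\operatorname{supp}w^j|\le m_j+8r_j$ for $j\ge1$. Moreover,*
$$\mathbb E\hat g=\bar g,\qquad\mathbb E\|\hat g-\bar g\|^2\le\frac{t_0^2}{m_0}+\sum_{j=1}^J\frac{8t_{r_j}^2+4\nu^2}{m_j}.$$

*Proof.* The statements about the weights, and hence unbiasedness, follow from Lemma B.3. The sums $\hat g^j=\sum_iw^j_ig(x_i)$ form a martingale, and $\hat g^0$ has variance at most $t_0^2/m_0$. It remains to bound each increment.

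Fix a stage $j$, with directions $Z=(z_1,\dots,z_k)$. Since $f$ is $2\bar L$-smooth,
$$|Y_{li}-z_l^\top g(x_i)|\le\bar L\mu_l\|z_l\|^2=\nu/\sqrt k .$$
So column $i$ of $Y$ is $Y_i=Z^\top g(x_i)+e_i$ with $\|e_i\|\le\nu$. For the analysis only, let $U$ hold the leading $\min\{r_j,d\}$ eigenvectors of $\operatorname{Cov}g(x)$. Define $\Lambda$ as in Lemma B.4, and set
$$\xi_i=g(x_i)-\bar g,\qquad\rho_i=\xi_i-\Lambda(Y_i-Z^\top\bar g).$$
Rounding preserves $\sum_iw_i$ and $\sum_iw_iY_i$. Therefore
$$\hat g^j-\hat g^{j-1}=\sum_i(w_i^j-w_i^{j-1})\rho_i .$$
By Lemma B.3, the second moment of this vector over the rounding is at most $\frac2{m_j}\sum_iw_i^{j-1}\|\rho_i\|^2$. The matrix $Z$ is independent of the examples and of $w^{j-1}$. By Lemma B.4, averaging over $Z$ gives at most
$$\frac2{m_j}\sum_iw_i^{j-1}\big(4\|\xi_i^\perp\|^2+2\nu^2\big).$$
Averaging over $w^{j-1}$ given the examples, and then over the examples, gives at most $(8t_{r_j}^2+4\nu^2)/m_j$. Martingale increments are orthogonal, so these bounds add. ∎

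### B.3 Convergence Analysis of Oryx

**Theorem B.6.** *Let $K^0,K^1\ge1$, $r\ge0$, $s=\max\{1,\lceil16r/K^1\rceil\}$ and $T\ge s$. With the parameters given in the proof, Oryx makes at most $TK^0$ zeroth-order and $TK^1$ first-order queries, and*
$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le C\left(\sqrt{\frac{L\Delta V_r}T}+\frac{L\Delta}T+\mathbf 1_{s>1}\left[\frac{s\bar L\Delta}T+\Big(\frac{s\bar L\Delta\sigma}T\Big)^{2/3}\right]\right).$$

*Proof.* Let $r_*=\lfloor K^0/(18K^1)\rfloor$. If $r>r_*$, then
$$S_r^2\ge(r_*+1)\tau_{r_*}^2\ge K^0\tau_{r_*}^2/(18K^1),$$
so $V_{r_*}\le19V_r$. Replacing $r$ by $r_*$ does not increase $s$. We may therefore assume $18rK^1\le K^0$.

*Step 1: parameters of Select.* We arrange that each step uses at most $sK^0$ zeroth-order and $sK^1$ first-order queries, and has variance at most $v=CV_r/s$. For $r=0$, take $J=0$ and $m_0=K^1$.

For $r\ge1$, put $r_0=0$ and $r_j=\min\{2^{j-1},r\}$, and let $J$ be the first index with $r_J=r$. Then $\sum_jr_j\le3r$. Define $S=\sum_{j=1}^J\sqrt{r_j}\,\tau_{r_{j-1}}$. Its first term is $\sigma\le S_r$. For $j\ge2$, the indices in $(r_{j-1}/2,r_{j-1}]$ contribute at least $\sqrt{r_j}\,\tau_{r_{j-1}}/(2\sqrt2)$ to $S_r$. These ranges are disjoint, so $S\le4S_r$. Set
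$$m_J=m=\lfloor sK^1/2\rfloor,\qquad m_{j-1}=m+\left\lfloor\frac{sK^0\tau_{r_{j-1}}}{12S\sqrt{r_j}}\right\rfloor\quad(1\le j\le J),\qquad\nu^2=\frac{K^1V_r}J .$$
The sizes are nonincreasing, and $m\ge\max\{8r,sK^1/3\}$. Hence $|\operatorname{supp}w^j|\le2m_j$, and at most $sK^1$ examples are returned. The number of zeroth-order queries is at most
$$\sum_j3r_j\cdot2m_{j-1}\le18rm+sK^0/2\le sK^0 .$$
By Lemma B.5, the variance is at most
$$8\sum_{j=1}^J\frac{\tau_{r_{j-1}}^2}{m_{j-1}}+\frac{8\tau_r^2+4J\nu^2}m\le\frac{96S^2}{sK^0}+\frac{24\tau_r^2}{sK^1}+\frac{12V_r}s\le\frac{CV_r}s .$$

*Step 2: drift within a step.* Let a step start at $\theta$, and write $G=\nabla\mathcal L(\theta)$. It ends at $\theta^+=\theta-\eta(\hat g+b)$, where $b$ accounts for later batches being evaluated at updated points. If $s=1$, then $b=0$, and we require $\eta\le\eta_{\max}=1/(8L)$.

If $s>1$, we require $\eta\le\eta_{\max}=1/(8\bar L)$. Let $\Gamma=\sum_iw_i\|\nabla\ell(\theta;x_i)\|$, and let $\delta$ be the largest distance from $\theta$ during the step. The weights sum to one, so $\delta\le\eta(\Gamma+\bar L\delta)$. Thus $\|b\|\le\bar L\delta\le2\eta\bar L\Gamma$. Jensen's inequality and the unbiasedness of the weights give $\mathbb E\Gamma^2\le\|G\|^2+\sigma^2$. In both cases,
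$$\mathbb E\|b\|^2\le\tfrac1{16}\|G\|^2+4\eta^2\bar L^2\sigma^2\,\mathbf 1_{s>1}.$$

*Step 3: descent.* Smoothness and $|\langle G,b\rangle|\le\|G\|^2/4+\|b\|^2$ give
$$\begin{aligned}\mathbb E\mathcal L(\theta^+)&\le\mathcal L(\theta)-\tfrac34\eta\|G\|^2+\eta\,\mathbb E\|b\|^2+L\eta^2\big(\|G\|^2+v+\mathbb E\|b\|^2\big)\\&\le\mathcal L(\theta)-\tfrac12\eta\|G\|^2+L\eta^2v+5\eta^3\bar L^2\sigma^2\,\mathbf 1_{s>1}.\end{aligned}$$
Summing over $T'=\lfloor T/s\rfloor\ge T/(2s)$ steps yields
$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\frac{2\Delta}{\eta T'}+2L\eta v+10\eta^2\bar L^2\sigma^2\,\mathbf 1_{s>1}.$$
Choose $\eta$ as the minimum of $\eta_{\max}$, $\sqrt{\Delta/(T'Lv)}$ and, if $s>1$, $(\Delta/(T'\bar L^2\sigma^2))^{1/3}$. This gives the bound. ∎

Equation (3) follows because $\min\{1/K^1,4r/K^0\}\le5/(K^1+K^0/r)$.

**Corollary B.7.** *For $\varepsilon^2\le L\Delta$, Oryx achieves $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\varepsilon^2$ with*
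$$N^1\le C\frac{L\Delta}{\varepsilon^2}D,\qquad N^0\le C\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{S_r^2}{\varepsilon^2}\Big).$$

*Proof.* If $D=n$, replace $r$ by $0$. Take $K^1=\lceil16D\rceil$ and $K^0=1+\lceil S_r^2/\varepsilon^2\rceil$. Then $s=1$ and $V_r\le2\varepsilon^2$, so $T=\lceil CL\Delta/\varepsilon^2\rceil$ suffices. ∎

### B.4 Convergence Analysis of Oryx-VR

Let $\kappa=\bar L/L$. Let $h\le H$ be the least nonnegative integers with $\kappa^24^h\ge D$ and $\kappa^24^H\ge n$. If $D<n$, then $r\ge1$ and $D=1+r+\tau_r^2/\varepsilon^2$. If $D=n$, then $h=H$.

**Algorithm 3 (Oryx-VR).** Put $T'=2\lceil L\Delta/\varepsilon^2\rceil$ and $\nu=\varepsilon$. For $t=0,\dots,T'-1$, use fresh randomness to do the following.

1. If $2^H$ divides $t$, call $t$ a *root*. Let $v_t$ be the Select estimate of $\nabla\mathcal L(\theta_t)$ with $m_0=\lceil n\rceil$. Use $J=0$ if $D=n$. Otherwise use $J=1$, $r_1=r$ and $m_1=\lceil D\rceil$.
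2. If $t$ is not a root, let $2^j$ be the largest power of two dividing $t$. Call $j$ the *level* of $t$ and $t'=t-2^j$ its *parent*. Let $v_t$ be $v_{t'}$ plus the Select estimate of $\nabla\mathcal L(\theta_t)-\nabla\mathcal L(\theta_{t'})$, with these parameters:
   - For $j<h$, use $J=0$ and $m_0=\lceil\kappa^24^j2^{(h-j)/2}\rceil$.
   - For $h\le j<H$, use $J=1$, $r_1=2r$, $m_0=\lceil\kappa^24^j2^{(H-j)/2}\rceil$ and $m_1=\lceil D2^{(j-h)/2}\rceil\le m_0$.
3. Set $\theta_{t+1}=\theta_t-(\varepsilon/L)v_t/\|v_t\|$, with no move if $v_t=0$.

Output $\theta_{\hat t}$, where $\hat t$ is uniform among the $T'/2$ indices with smallest $\|v_t\|$.

The pairs $(\theta,v)$ need to be kept only for the current index and its at most $H$ ancestors. The output is recovered by recording the norms $\|v_t\|$ and repeating the run with the same randomness. This at most doubles the cost.

**Theorem B.8.** *For any $r\ge0$ and $\varepsilon>0$, Oryx-VR satisfies $\mathbb E\|\nabla\mathcal L(\theta_{\hat t})\|^2\le C\varepsilon^2$, with*
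$$N^1\le C\big(D+\Phi(D)\big),\qquad N^0\le Cr\big(n+\Phi(n)\big).$$

*Proof. Step 1: estimation error.* By Lemma B.5, a root estimate has conditional variance at most $9\varepsilon^2$.

At level $j$ we have $\|\theta_t-\theta_{t'}\|\le2^j\varepsilon/L$, so we may take $t_0=\kappa2^j\varepsilon$ in Lemma B.5. Consider the sum of the leading $r$-dimensional noise subspaces at $\theta_t$ and $\theta_{t'}$. The centered gradient difference has mean squared distance at most $4\tau_r^2$ from this sum. So we may also take $t_{2r}=2\tau_r$. The conditional variance at level $j$ is therefore at most
$$\varepsilon^22^{-(h-j)/2}\quad(j<h),\qquad\varepsilon^2\big(2^{-(H-j)/2}+32\cdot2^{-(j-h)/2}\big)\quad(h\le j<H).$$

The error $e_t=v_t-\nabla\mathcal L(\theta_t)$ is the sum of the errors of the estimates made at $t$ and its ancestors. These indices are deterministic, and consist of one root and at most one index per level. Each error has mean zero given the past, so the errors are orthogonal. Summing the geometric series gives $\mathbb E\|e_t\|^2\le C\varepsilon^2$.

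*Step 2: descent.* Smoothness gives
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac\varepsilon L\Big(\|v_t\|-\|e_t\|-\frac\varepsilon2\Big).$$
Let $\bar e$ be the average of $\|e_t\|$ over $t<T'$. Summing shows that the average of $\|v_t\|$ is at most $\varepsilon+\bar e$. Hence $\|v_{\hat t}\|\le2(\varepsilon+\bar e)$. Given the run, each index is output with probability at most $2/T'$. Thus
$$\mathbb E\|\nabla\mathcal L(\theta_{\hat t})\|^2\le8\,\mathbb E(\varepsilon+\bar e)^2+\frac4{T'}\sum_t\mathbb E\|e_t\|^2\le C\varepsilon^2 .$$

*Step 3: cost.* There are at most $T'2^{-j}$ indices of level $j$, and at most $1+T'2^{-H}$ roots. Whenever $J=1$ we have $r\le D$, so Select returns $O(m_1)$ examples. It follows that
$$N^1\le CD+CT'\Big(\sum_{j<h}\kappa^22^{(h+j)/2}+\sum_{j\ge h}D2^{-(h+j)/2}+D2^{-H}\Big)\le C\big(D+T'D2^{-h}\big).$$
The last step uses $\kappa^24^h<4D$ when $h\ge1$. In the same way,
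$$N^0\le Cr\Big(n+T'n2^{-H}+T'\sum_{j<H}\kappa^22^{(H+j)/2}\Big)\le Cr\big(n+T'n2^{-H}\big).$$
To finish, use $D2^{-h}\le\min\{D,\kappa\sqrt D\}$, $n2^{-H}\le\min\{n,\kappa\sqrt n\}$ and $T'\le2+2L\Delta/\varepsilon^2$. ∎

Rescaling $\varepsilon$ by a constant makes the guarantee $\varepsilon^2$ and changes the costs only by constant factors.

**Corollary B.9.** *Let $L=\bar L$, $r\ge1$ and $TK^1\ge Cr$. Put $W=\tau_r/K^1+\sigma/(K^1+K^0/r)$. Within the budgets $TK^0$ and $TK^1$, Oryx-VR achieves*
$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le C\left[\Big(\frac{L\Delta W}T\Big)^{2/3}+\frac{\sigma W}T+\frac{\sqrt r\,L\Delta}{TK^1}\right].$$

*Proof.* Let $\varepsilon^2$ be a large constant times the bracket. If $K^0>rK^1$, Theorem B.8 gives
$$N^1\le C\Big(r+\frac{\tau_r^2+\sqrt rL\Delta}{\varepsilon^2}+\frac{L\Delta\tau_r}{\varepsilon^3}\Big)\le TK^1,\qquad \frac{N^0}r\le C\Big(1+\frac{\sigma^2+L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma}{\varepsilon^3}\Big)\le\frac{TK^0}r.$$
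If $K^0\le rK^1$, run the algorithm with rank $0$. Then $N^0=0$, and the expression that bounded $N^0/r$ above now bounds $N^1$. It is at most $TK^1$ because $\sigma/K^1\le2W$. ∎

### B.5 Lower Bounds

The hard problems are uniform finite sums with $\theta_0=0$. An algorithm may randomize, choose and reuse examples, query any point, and output any point. It receives at most $2N^0$ exact loss values and at most $N^1$ exact value–gradient pairs.

**Theorem B.10.** *Fix $L\le\bar L$, $\Delta$, $\sigma$, $r\ge1$ and $\tau_r\in[0,\sigma]$. Suppose $\varepsilon^2\le cL\Delta$ and $\varepsilon\sigma\le c\bar L\Delta$. Suppose an algorithm with budgets $(N^0,N^1)$ achieves $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\varepsilon^2$ on every problem with these parameters, in every dimension. Then:*

*(a) $N^1\ge c\,\Phi(D)$.*

*(b) If $r\ge C\log(2+\Phi(n))$, then $N^1+N^0/r\ge c\,\Phi(n)$.*

**Construction.** Fix positive integers $M,R,p$. Draw independent $a_{j,i}\sim\mathcal N(0,I_p/p)$ for $j\le M$ and $i\le R$. We call $(a_{j,i})_{i\le R}$ *table $j$*, and put $u_j=R^{-1/2}\sum_ia_{j,i}$. The tables are *good* if $\|a_{j,i}\|\le2$ and $1/2\le\|u_j\|^2\le4$ for all $i,j$. By the chi-squared tail bound, this fails with probability at most $3MRe^{-cp}$.

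Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $C_0=1+4\sup\phi'$ and $\lambda=1/(32C_0)$. For $y=(y_1,\dots,y_M)\in(\mathbb R^p)^M$, set $q_0=1$ and
$$\Psi(y_j)=\frac{y_j}{\sqrt{1+\|y_j\|^2}},\quad q_j=\langle u_j,\Psi(y_j)\rangle,\quad A_j=\sum_{l\ge j}\phi(2q_l)^2,\quad\chi_j=\phi(q_{j-1})\big(1-\phi(A_j)\big).$$
Define
$$F(y)=-\sum_{j=1}^M\phi(q_{j-1})(q_j+2)+\frac\lambda2\|y\|^2,\qquad F_i(y)=F(y)-\sum_{j=1}^M\chi_j\big\langle\sqrt R\,a_{j,i}-u_j,\Psi(y_j)\big\rangle .$$
The average of $F_1,\dots,F_R$ is $F$.

**Lemma B.11 (Geometry).** *There is an absolute constant $C_1\ge1$ such that, for good tables:*

1. *$F(0)-\inf F\le4M$, $F$ is $C_1$-smooth, and each $F_i$ is $C_1\sqrt R$-smooth.*
2. *At every point, $\|\nabla F_i-\nabla F\|\le C_1\sqrt R$, and the noise covariance has rank at most $\min\{R-1,p+1\}$.*
3. *If $q_M<1/2$, then $\|\nabla F(y)\|\ge\lambda/4$.*

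*Proof.* The gap bound follows from $0\le q_j+2\le4$.

The Jacobian of $\Psi$ has norm at most one, and direct differentiation gives $\|\nabla^2\langle u,\Psi\rangle\|\le6\|u\|$. The $q_j$ depend on separate blocks. So for any smooth function $g$ of $q$,
$$\|\nabla_yg\|\le2\|\nabla_qg\|,\qquad\|\nabla_y^2g\|\le4\|\nabla_q^2g\|+12\|\nabla_qg\|_\infty.\tag{5}$$
As a function of $q\in[-2,2]^M$, the sum in $F$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. By (5), $F$ is $C$-smooth.

Next, $\|\nabla_qA_j\|^2\le CA_j$, and $\nabla_q^2A_j$ is diagonal with bounded entries. The closed support of $\chi_j$ lies in $\{q_{j-1}\ge1/4,\ A_j\le1/2\}$. Hence the gradient and Hessian of $\chi_j$ have norm at most $C$, uniformly in $M$. These supports are pairwise disjoint, because $q_{j'-1}\ge1/4$ with $j'>j$ forces $A_j\ge1$.

Near any point, therefore, $F_i-F$ has at most one nonzero term, and its index $j$ does not depend on $i$. Since $\|\sqrt Ra_{j,i}-u_j\|\le4\sqrt R$, the gradient and Hessian of this term have norm at most $C\sqrt R$. Its gradient lies in the span of block $j$ and $\nabla\chi_j$, which has dimension at most $p+1$. The $R$ noise vectors also sum to zero. This proves claims 1 and 2.

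For claim 3, let $j$ be the first index with $q_j<1/2$, so that $\phi(q_{j-1})=1$. Write $u=u_j$, $q=q_j$, $\psi=\Psi(y_j)$ and $\omega=\sqrt{1+\|y_j\|^2}$. The gradient in block $j$ is
$$G=-\frac b\omega(u-q\psi)+\lambda\omega\psi,\qquad b=1+\phi'(q_j)(q_{j+1}+2)\in[1,C_0],$$
where $b=1$ if $j=M$. There are three cases.

- If $\omega\ge1/(2\sqrt\lambda)$, then $\|\psi\|^2\ge3/4$, and
$$\langle\psi,G\rangle=\lambda\omega\|\psi\|^2-bq\omega^{-3}\ge\sqrt\lambda\,(3/8-4C_0\lambda)=\sqrt\lambda/4.$$
- If $\omega<1/(2\sqrt\lambda)$ and $|q|\le1/2$, then
$$-\langle u,G\rangle=\frac b\omega(\|u\|^2-q^2)-\lambda\omega q\ge\frac1{4\omega}-\frac{\lambda\omega}2\ge\frac1{8\omega}\ge\frac{\sqrt\lambda}4.$$
- If $q<-1/2$, the same identity and $q^2\le\|u\|^2$ give $-\langle u,G\rangle\ge\lambda/2$.

Since $\|\psi\|\le1$ and $\|u\|\le2$, each case gives $\|G\|\ge\lambda/4$. ∎

**Lemma B.12 (Information).** *Suppose $p\ge C\log(2MR)$ and $pN^1+2N^0\le MRp/1024$. For every algorithm with these budgets, there are good tables on which its output satisfies $\|\nabla F\|\ge\lambda/4$ with probability at least $1/2$.*

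*Proof. Step 1: a simulated oracle.* Consider the open set $O_j=\{y:q_l<1/8\text{ for all }l\ge j\}$. On $O_j$, all terms with index greater than $j$ vanish. Also $\chi_j=\phi(q_{j-1})$, so the two occurrences of $u_j$ in the terms of index $j$ cancel. The earlier gates do not depend on $q_j,\dots,q_M$ there. Hence, on $O_j$,
$$F_i(y)=F_i^{<j}(y)-\phi(q_{j-1})\sqrt R\,\langle a_{j,i},\Psi(y_j)\rangle,\tag{6}$$
where $F_i^{<j}$ is a globally defined smooth function determined by tables $1,\dots,j-1$.

Run the algorithm against the following simulator, which starts in stage $1$. In stage $j$, the earlier tables are disclosed, and every query is answered using the right side of (6). A value is computed by disclosing one linear measurement of $a_{j,i}$. A value–gradient pair is computed by disclosing all $p$ coordinates of $a_{j,i}$, which counts as $p$ measurements. Once a query brings the count for the stage above $B=Rp/1024$, the whole table is disclosed and the next stage begins.

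The total count is at most $MB$, so stage $M$ never ends. Whenever the algorithm chooses a query or its output, the current table has been measured at most $B$ times, and later tables have not been measured.

*Step 2: one point and one block.* Fix a position in the sequence of queries and output, and fix a block $l$. Let $E$ be the event that a point is chosen at this position during a stage $j\le l$. Condition on the algorithm's seed and all earlier disclosures. These determine both $E$ and the point.

Each measurement direction is determined by earlier disclosures and concerns a single vector. By induction using Gaussian conditioning, on $E$ the vectors $a_{l,i}$ are conditionally independent Gaussians with covariances $(I-P_i)/p$. Here $P_i$ projects onto the directions measured in $a_{l,i}$. Therefore $X=\sqrt p\,u_l$ has conditional law $\mathcal N(\zeta,I-Q)$ for some $\zeta$, where
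$$Q=\frac1R\sum_iP_i,\qquad0\preceq Q\preceq I,\qquad\operatorname{tr}Q\le\frac p{1024}.$$
A Gaussian integral shows that the conditional mean of $e^{\|X\|^2/4}$ is
$$2^{p/2}\det(I+Q)^{-1/2}\exp\big(\tfrac12\zeta^\top(I+Q)^{-1}\zeta\big)\ge2^{p/2}\exp\Big(\frac{\|\zeta\|^2}4-\frac p{2048}\Big).$$
Unconditionally $X\sim\mathcal N(0,I_p)$, so $\mathbb Ee^{\|X\|^2/4}=2^{p/2}$. Markov's inequality gives
$$\Pr\big(E,\ \|\zeta\|\ge\sqrt p/16\big)\le e^{-p/2048}.$$
If $\|\zeta\|<\sqrt p/16$, then $q_l$ at the chosen point is conditionally Gaussian with mean below $1/16$ and variance at most $1/p$. It reaches $1/8$ with probability at most $e^{-p/512}$. Thus $\Pr(E,\ q_l\ge1/8)\le2e^{-p/2048}$.

*Step 3: coupling.* There are at most $MB+1$ positions and $M$ blocks. For $p\ge C\log(2MR)$,
$$2M(MB+1)e^{-p/2048}+3MRe^{-cp}\le\tfrac12 .$$
So with probability at least $1/2$, the tables are good and every point chosen in a stage $j$ lies in $O_j$. On this event, (6) shows by induction that the real and simulated runs coincide. The output then has $q_M<1/8$, and Lemma B.11 applies. Averaging over the tables gives a fixed good choice with the stated property. ∎

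*Proof of Theorem B.10.* For an integer $1\le R\le n$, set
$$\gamma=\frac{8\varepsilon}\lambda,\qquad\beta=\frac{\min\{L,\bar L/\sqrt R\}}{C_1},\qquad M=\Big\lfloor\frac{\Delta\beta}{4\gamma^2}\Big\rfloor,\qquad\ell(\theta;i)=\frac{\gamma^2}\beta F_i\Big(\frac{\beta\theta}\gamma\Big).$$
The conditions on $\varepsilon$ give $\varepsilon^2\sqrt n\le2c\bar L\Delta$. For small $c$, it follows that $M\ge1$ and $c\,\Phi(R)\le MR\le\Phi(R)$.

By Lemma B.11, for good tables these losses satisfy Assumption B.1. Their noise has rank at most $\min\{R-1,p+1\}$ and variance at most $C_2R\varepsilon^2$, for an absolute constant $C_2\ge1$. The conclusion of Lemma B.12 would give $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\ge2\varepsilon^2$. So whenever these instances meet the variance and tail bounds and $p\ge C\log(2MR)$, the algorithm must satisfy
$$N^1+2N^0/p>MR/1024\ge c\,\Phi(R).\tag{7}$$

(a) Take $R=\max\{1,\lfloor D/(2C_2)\rfloor\}$, so that $\Phi(R)\ge c\,\Phi(D)$. If $R=1$, there is no noise. Otherwise $n\ge D\ge4$, and the variance is at most $D\varepsilon^2/2\le\sigma^2$. For the tail bound, at least one of two cases holds:

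- $D\le2(1+r)$. Then the rank is at most $R-1\le r$.
- $D\le2\tau_r^2/\varepsilon^2$. Then the whole variance is at most $\tau_r^2$.

Hence (7) holds for all large $p$. Letting $p\to\infty$ proves (a).

(b) Take $R=\max\{1,\lfloor n/(2C_2)\rfloor\}$ and $p=r-1$. The variance is at most $\sigma^2$ as before, and the rank is at most $p+1=r$. The hypothesis on $r$ gives $p\ge C\log(2MR)$ and $2/p\le4/r$. Now (7) proves (b). ∎

**Completing Theorem 3.3.** Necessity is Theorem B.10. Under its conditions on $\varepsilon$, we have $R\le\Phi(R)$ for $1\le R\le n$, so the additive terms in Theorem B.8 are absorbed. Suppose $N^1\ge C\Phi(D)$ and $N^1+N^0/r\ge C\Phi(n)$. If $N^1\ge N^0/r$, run Oryx-VR with rank $0$. Otherwise run it with rank $r$. In both cases Theorem B.8 shows that the budgets suffice.

If $\bar L\ge L\sqrt n$, then $\Phi(R)=L\Delta R/\varepsilon^2$ for $R\le n$. Since $S_r^2\le4r\sigma^2$, Corollary B.7 gives the same conclusion for in-place Oryx. This proves Remark 2.

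**Polynomial profiles.** The instances above have rank at most $R-1$ and variance at most $C_2R\varepsilon^2$. They satisfy the entire profile $\tau_r^2=\sigma^2(1+r)^{1-a}$ whenever $C_2R\varepsilon^2\le\sigma^2R^{1-a}$, which allows $R\asymp(\sigma/\varepsilon)^{2/a}$. With $L=\bar L$ and $p\to\infty$, (7) gives $N^1=\Omega(\varepsilon^{-2-1/a})$, as claimed in Section 3.3.
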